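\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Discrete Approximation of Multi-Stage Stochastic Complementarity Problems without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We prove error bounds for multi-stage stochastic complementarity problems and variational inequalities that need not be monotone. For a continuous coercive mapping of linear growth, fixed convex constraint sets at each stage and an arbitrary distribution, every policy with a small residual is close in $L^2$ to an exact solution. This holds although the solution set may be neither compact nor weakly closed. We deduce a necessary and sufficient condition on a sequence of partitions for cell averaging to converge on all such problems. Uniform grids can violate it with three stages. We then consider block tridiagonal linear problems with bounded data, posed on boxes or with uniformly strictly copositive matrices. Suppose that the constant terms and forward coupling matrices carry smooth noise which does not affect later data. For almost every first stage constant term and every $\theta<1$, a uniform residual $\delta$ gives a first stage error $O(\delta^\theta)$, for any fixed number of stages. If moreover the supports are bounded and the transition probabilities are Lipschitz in total variation, cells of diameter $\Delta$ recover the whole set of first stage solutions to within $O(\Delta^\theta)$.

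\section{Introduction}

Let $\xi=(\xi_1,\dots,\xi_T)$ be a random vector with an arbitrary Borel distribution $P$ on $\Xi=\R^{l_1}\times\dots\times\R^{l_T}$. Let $\F_t$ be the sigma algebra generated by $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, with $\F_0$ trivial, and let $\E_t=\E[\,\cdot\mid\F_t]$. We are given closed convex sets $C_t\subset\R^{n_t}$, their product $C=C_0\times\dots\times C_T\subset\R^n$ and a mapping $F=(F_0,\dots,F_T):C\times\Xi\to\R^n$. A \emph{policy} is a square integrable $x=(x_0,\dots,x_T)$ such that $x_t$ is $\F_t$-measurable and takes values in $C_t$. We study the multi-stage stochastic variational inequality of finding a policy with
\begin{equation}\label{svi}
\mbox{(SVI)}\qquad -\E_t[F_t(x,\xi)]\in\N_{C_t}(x_t)\quad\mbox{a.s.},\qquad t=0,\dots,T,
\end{equation}
where $\N_{C_t}$ is the normal cone. Such models were introduced by Rockafellar and Wets \cite{RW17} and, for two stages, by Chen, Pong and Wets \cite{CPW17}. The principal example is the multi-stage stochastic linear complementarity problem
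\begin{equation}\label{slcp}
\mbox{(SLCP)}\qquad 0\le x_t\perp N_tx_{t-1}+M_tx_t+\E_t[B_{t+1}x_{t+1}]+q_t\ge0,\qquad t=0,\dots,T,
\end{equation}
where $N_t,M_t,B_t,q_t$ are $\F_t$-measurable and the terms in $x_{-1}$ and $x_{T+1}$ are absent.

Chen, Sun and Xu \cite{CSX19} discretize \eqref{slcp} for $T=1$ by partitioning a compact support into cells and averaging the data on each cell. They assume that the coefficient matrix is positive definite in almost every scenario. They prove that the discrete solutions converge in $L^2$, with error $O(\Delta)$ for Lipschitz data and cells of diameter $\Delta$. They also explain what the model means when the second stage has several solutions, but their analysis needs uniqueness, and they leave multi-stage and nonlinear problems open.

The later work known to us keeps assumptions of this kind. Chen, Shapiro and Sun \cite{CSS19} analyze sample average approximation with a uniquely solvable second stage. Jiang and Sun \cite{JS23} and You and Zhang \cite{YZ22} treat monotone multi-stage problems. Chen, Guo and Lee \cite{CGL26} discretize differential systems coupled with a strongly monotone two-stage SLCP. Cui, Sun and Zhang \cite{CSZ22} allow pseudomonotonicity, with finitely many scenarios. Monotonicity is a serious restriction for equilibrium models, since it excludes every game with a disconnected set of equilibria.

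Without it, the usual convergence proof breaks down. Discrete solutions can switch between equilibria from cell to cell. Then no subsequence converges in norm, and weak limits need not be solutions (Example \ref{ex:osc}). We show that the distance to the solution set tends to zero nevertheless, and that under smooth noise the first stage error is almost of first order. Our contributions are threefold.

\begin{itemize}
\item[(i)] For every distribution and every continuous coercive $F$ of linear growth, a policy with a small residual is close in $L^2$ to a solution of \eqref{svi} (Theorem \ref{t:eb}). The reason is a property of martingales: uniformly integrable martingales that satisfy a closed pathwise constraint asymptotically are close in $L^1$ to martingales that satisfy it exactly (Theorem \ref{t:mart}).

\item[(ii)] We characterize the sequences of partitions for which cell averaging converges on all these problems (Theorem \ref{t:conv}). Such sequences exist for every distribution. Refining dyadic grids qualify if $T=1$, if the stages are independent, or if $\xi$ has a density. For other distributions they can give a wrong first stage decision at every mesh size.

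\item[(iii)] We consider \eqref{slcp} with bounded data and a uniformly strictly copositive matrix, and its box constrained version with arbitrary bounded matrices. We assume that $(B_t,q_t)$ has a smooth conditional density and does not influence later data (Assumption \ref{a:noise}). For almost every $q_0$ we prove a first stage error bound with every exponent $\theta<1$, whatever the number of stages (Theorem \ref{t:rate}). For bounded supports and transition probabilities that are Lipschitz in total variation, the discrete problem with tolerance of order $\Delta$ recovers the set of first stage solutions to within $O(\Delta^\theta)$ in the Hausdorff distance (Theorem \ref{t:haus}).
\end{itemize}

The rate in (iii) concerns the first stage. For the complete policy we prove convergence without a rate. Deterministic matrices $B_t$ are allowed in (i) and (ii), but not in (iii). Section 5 applies the results to games.

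Solvability of \eqref{svi} is a by-product of (ii). Related existence theorems are known in game theory, see He and Sun \cite{HS20} and, closest to our setting, the work of Jacobovic, Levy and Solan on nested information \cite{JLS}. Existence does not tell us whether a given approximate solution is near an exact one. That question, in the terminology of Anderson \cite{An86}, is whether ``almost'' implies ``near''. For $T=1$, our proof of Theorem \ref{t:mart} is akin to Olech's argument on extreme points of set-valued integrals \cite{Ol66} and to Samet's theorem that atomless vector measures are open maps \cite{Sa84}. We arrange it as a facial reduction \cite{BW81} that can be repeated over the stages. For (iii) we combine smoothing by aggregation \cite{Tr84} with Yomdin's quantitative Sard theorem \cite{Yo83}, under a noise structure similar to that of Duggan \cite{Du12}. Ioffe \cite{Io08} proved generic regularity for set-valued mappings with stratifiable graphs. We need no stratification of the solution mappings, and we obtain an integral estimate that can be passed from stage to stage.

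Our notation is as follows. We write $\|\cdot\|$ for Euclidean norms, $\|\cdot\|_{L^p}$ for norms of random vectors, $\mathbb{B}$ for the closed unit ball and $\Pi_C$ for the projection onto $C$. The distance to the empty set is $+\infty$. We fix Borel transition kernels $P(d\xi_t\mid\xi_{[t-1]})$ and compute $\E_t$ by integrating against them, assigning the value $0$ to divergent integrals. The letter $c$ denotes constants that may change from line to line.

\section{Structure of the multi-stage SVI}

We work under the following assumption.

\begin{assu}\label{a:basic}
The set $C$ contains $0$. The mapping $F$ is Borel measurable and continuous in its first argument. There are $\kappa,L>0$ and a nonnegative $b\in L^2$ such that, almost surely,
\[
\|F(v,\xi)\|\le L\|v\|+b(\xi),\qquad v^\top F(v,\xi)\ge\kappa\|v\|^2-b(\xi)^2,\qquad\forall v\in C.
\]
\end{assu}

If $C$ is bounded, these inequalities only require $\max_{v\in C}\|F(v,\xi)\|\in L^2$. In \eqref{slcp} we have $F(v,\xi)=\mathbf M(\xi)v+q(\xi)$ with a block tridiagonal matrix $\mathbf M$. The assumption then holds if $q\in L^2$ and $\mathbf M$ is bounded and \emph{uniformly strictly copositive}, that is, $v^\top\mathbf M(\xi)v\ge\kappa'\|v\|^2$ for all $v\ge0$ and a constant $\kappa'>0$.

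Let $\Sol$ be the solution set of \eqref{svi}. The \emph{residual} $e(x)$ of a policy $x$ has components
\[
e_t(x)=x_t-\Pi_{C_t}\big(x_t-\E_t[F_t(x,\xi)]\big),
\]
so $x\in\Sol$ if and only if $e(x)=0$. The variational characterization of the projection gives
\begin{equation}\label{proj}
\E\big[(F(x,\xi)-e(x))^\top(z-x+e(x))\big]\ge0\quad\mbox{for every policy }z.
\end{equation}
In particular $\E[F(x,\xi)^\top e(x)]\ge\|e(x)\|_{L^2}^2$. Since $x-e(x)$ is a policy, it follows that $x\in\Sol$ if and only if $\E[F(x,\xi)^\top(z-x)]\ge0$ for every policy $z$.

\begin{ex}\label{ex:osc}
Let $T=1$, let $\xi$ be uniform on $[0,1]$, and take $C_0=\{0\}$, $C_1=\R^2_+$, $F_0=0$ and
\[
F_1(x,\xi)=\begin{pmatrix}1&2\\2&1\end{pmatrix}x_1-\begin{pmatrix}1\\1\end{pmatrix}.
\]
The solutions are the policies with $x_1\in\{(1,0),(0,1),(\frac13,\frac13)\}$ a.s. Let $x_1^k$ alternate between the first two values on the dyadic intervals of length $2^{-k}$. This sequence has no norm convergent subsequence, and its weak limit $(\frac12,\frac12)$ is not a solution.
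\end{ex}

Twice we shall choose a function of the future for each history, and the choice must be jointly measurable. The following device allows this.

\begin{lema}\label{l:univ}
There is a Borel mapping $U:\mathbb{N}^{\mathbb{N}}\times\R^m\to\R^d$ such that, for every Borel probability $Q$ on $\R^m$ and every $f\in L^1(Q;\R^d)$, some $\alpha$ satisfies $U(\alpha,\cdot)=f$ $Q$-a.e.
\end{lema}

\begin{proof}
Enumerate as $f_1,f_2,\dots$ the finite combinations, with coefficients in $\mathbb{Q}^d$, of indicators of rational boxes. They are dense in every $L^1(Q;\R^d)$. Put $U(\alpha,\eta)=\lim_jf_{\alpha_j}(\eta)$ if the limit exists, and $0$ otherwise. The claim follows because an $L^1$-convergent sequence has an a.e.\ convergent subsequence.
\end{proof}

We combine it with a standard selection theorem \cite[Propositions 7.47 and 7.50]{BS78}. Let $\Gamma\subset\R^l\times\mathbb{N}^{\mathbb{N}}$ and $J:\Gamma\to[0,\infty]$ be Borel. Then $a\mapsto\inf\{J(a,\alpha):(a,\alpha)\in\Gamma\}$ is universally measurable. Where it is finite, an $\epsilon$-minimizer $\alpha(a)$ can be chosen universally measurable for every $\epsilon>0$. It therefore agrees with a Borel function outside a null set of any given probability measure.

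We now state the result on martingales. The constraint in it need not be convex.

\begin{thm}\label{t:mart}
Let $r:(\R^d)^{T+1}\times\Xi\to[0,\infty)$ be Borel, with $r(v_0,\dots,v_T,\xi)$ continuous in $(v_0,\dots,v_T)$. For $X\in L^1(P;\R^d)$ put
\[
r[X]=r(\E_0X,\dots,\E_TX,\xi),\qquad \Z(r)=\{X\in L^1(P;\R^d):r[X]=0\mbox{ a.s.}\}.
\]
If $\{X^k\}$ is uniformly integrable and $r[X^k]\to0$ in probability, then $\dist_{L^1}(X^k,\Z(r))\to0$.
\end{thm}

\begin{proof}
Every subsequence satisfies the hypotheses, so it suffices to prove the conclusion along some subsequence. We use induction on $T$. For $T=0$ the $X^k$ form a bounded sequence in $\R^d$ whose cluster points are zeros of $r$. Let $T\ge1$, and assume the theorem for $T-1$ and all distributions. Let $\mu$ be the distribution of $\xi_1$.

\medskip\noindent
Step 1. \emph{The theorem holds if $r$ does not depend on $v_0$.}

We may assume that $r[X^k]\to0$ a.s. By the de la Vall\'ee-Poussin criterion, there is a nondecreasing $\phi$ with $\phi(s)\ge s$, $\phi(s)/s\to\infty$ and $\sup_k\E\phi(\|X^k\|)=:c_0<\infty$. Let $P_a$ be the distribution of $(\xi_2,\dots,\xi_T)$ given $\xi_1=a$, and put
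\[
g_k(a)=\int\phi(\|X^k(a,\cdot)\|)\,dP_a,\qquad g=\liminf_kg_k.
\]
By Fatou's lemma, $g$ is $\mu$-integrable. For fixed $a$, the operators $\E_1,\dots,\E_T$ and the function $r$ define a problem with horizon $T-1$ and distribution $P_a$. Let $\Z_a$ be its set of exact solutions, and let $d_k(a)$ be the $L^1(P_a)$-distance from $X^k(a,\cdot)$ to $\Z_a$.

Integration against Borel kernels preserves joint Borel measurability. Hence the set $\{(a,\alpha):U(\alpha,\cdot)\in\Z_a\}$ and the function $\int\|U(\alpha,\cdot)-X^k(a,\cdot)\|\,dP_a$ are Borel, and $d_k$ is universally measurable.

For almost every $a$ we have $r[X^k](a,\cdot)\to0$ $P_a$-a.s. For each $\varrho>0$, the functions $X^k(a,\cdot)$ with $g_k(a)\le\varrho$ are uniformly integrable under $P_a$. The induction hypothesis gives
\[
d_k(a)\one_{\{g_k(a)\le\varrho\}}\to0\qquad\mbox{for all }\varrho>0.
\]
Since $\mu(g_k>\varrho)\le c_0/\varrho$, we conclude that $d_k\to0$ in probability. The choice $\varrho=g(a)+1$ shows that $\dist_{L^1(P_a)}(0,\Z_a)\le g(a)+1$. Thus $d_k\le\E_1\|X^k\|+g+1$, so $\{d_k\}$ is uniformly integrable and $\int d_k\,d\mu\to0$. Choose measurable $(1/k)$-minimizers $\alpha_k(a)$. Then $U(\alpha_k(\xi_1),(\xi_2,\dots,\xi_T))$ belongs to $\Z(r)$ and is within $\int d_k\,d\mu+1/k$ of $X^k$ in $L^1$.

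\medskip\noindent
Step 2. \emph{Fixing the mean and the values at atoms.}

Now let $r$ be general, and let $A$ be the countable set of atoms of $\mu$. After a diagonal extraction, $\E X^k\to m$ and $\E_1X^k(a)\to y(a)$ for every $a\in A$. Define
\[
r^0(v_1,\dots,v_T,\xi)=r(m,v_1,\dots,v_T,\xi)+\one_A(\xi_1)\|v_1-y(\xi_1)\|.
\]
The vectors $\E_tX^k$ are bounded in probability and $r(\cdot,\xi)$ is uniformly continuous on bounded sets. Hence $r^0[X^k]\to0$ in probability.

Call a function $r'$ \emph{admissible} if it has the measurability and continuity required of $r$, does not depend on $v_0$, satisfies $r'\ge r^0$, and $r'[X^k]\to0$ in probability. For such a function let $D(r')=\{\E X:X\in\Z(r')\}$. By Step 1, $m$ is in the closure of $D(r')$. Fix an admissible $r'$ for which $D=D(r')$ has the smallest affine dimension. By Step 1, there are $Y^k\in\Z(r')$ with $\|Y^k-X^k\|_{L^1}\to0$.

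Since $r'$ does not depend on $v_0$, the set $\Z(r')$ is closed under pasting along finite $\F_1$-measurable partitions. Let $V_0,\dots,V_j\in\Z(r')$, and let $\beta_0,\dots,\beta_j\ge0$ have sum one. Apply Lyapunov's convexity theorem to the vector measure with density $(1,\E_1V_0,\dots,\E_1V_j)$ on the complement of $A$. It splits this complement into sets $A_0,\dots,A_j$ that carry the proportions $\beta_0,\dots,\beta_j$ of the vector measure. Add $A$ to $A_0$, and put $V=V_i$ on $\{\xi_1\in A_i\}$. All the $\E_1V_i$ equal $y$ on $A$. Therefore
\begin{equation}\label{mix}
V\in\Z(r'),\qquad \E V=\sum_i\beta_i\E V_i,\qquad P(V\ne V_0)\le1-\beta_0.
\end{equation}
In particular, $D$ is convex.

\medskip\noindent
Step 3. \emph{The point $m$ is in the relative interior of $D$.}

Otherwise there is $p\in\R^d$ such that $v\mapsto p^\top v$ is not constant on $D$ and has supremum $p^\top m$ there. Let $s(\xi_1)$ be the essential supremum of $\{p^\top\E_1X:X\in\Z(r')\}$. By pasting, this family is closed under finite maxima. Monotone convergence shows that $s$ is integrable and $\E s=p^\top m$. Consequently
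\[
\E|s-p^\top\E_1Y^k|=p^\top(m-\E Y^k)\to0.
\]
It follows that $r''=r'+|p^\top v_1-s(\xi_1)|$ is admissible. But $D(r'')\subset D\cap\{v:p^\top v=p^\top m\}$ has smaller dimension than $D$, a contradiction.

\medskip\noindent
Step 4. \emph{Correcting the mean on a small set.}

By Step 3 there are $\eta>0$ and $V_1,\dots,V_j\in\Z(r')$ such that the convex hull of their means contains all points of the affine hull of $D$ within distance $\eta$ of $m$. Let $\delta_k=\|m-\E Y^k\|$. If $\delta_k=0$, put $\tilde Y^k=Y^k$. Otherwise $m_k=m+\eta(m-\E Y^k)/\delta_k$ lies in that convex hull, and
\[
m=\frac{\eta}{\eta+\delta_k}\,\E Y^k+\frac{\delta_k}{\eta+\delta_k}\,m_k.
\]
By \eqref{mix} with $V_0=Y^k$, there is $\tilde Y^k\in\Z(r')$ with $\E\tilde Y^k=m$ and $P(\tilde Y^k\ne Y^k)\le\delta_k/\eta$. Moreover $\|\tilde Y^k-Y^k\|\le\|Y^k\|+\sum_{i\ge1}\|V_i\|$, and these bounds are uniformly integrable. Since $\delta_k\to0$, we get $\|\tilde Y^k-X^k\|_{L^1}\to0$. Finally, $\E\tilde Y^k=m$ and $r^0[\tilde Y^k]=0$ imply $\tilde Y^k\in\Z(r)$.
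\end{proof}

The theorem gives an error bound for \eqref{svi}.

\begin{thm}\label{t:eb}
Let Assumption \ref{a:basic} hold. For every $\epsilon>0$ there is $\delta>0$ such that every policy $x$ with $\|e(x)\|_{L^2}\le\delta$ satisfies $\dist_{L^2}(x,\Sol)\le\epsilon$.
\end{thm}

\begin{proof}
Let $x^k$ be policies with $\|e(x^k)\|_{L^2}\to0$. It suffices to show that $\dist_{L^2}(x^k,\Sol)\to0$ along a subsequence. Write $F^k=F(x^k,\xi)$. By \eqref{proj}, every policy $z$ satisfies
\begin{equation}\label{gap}
\E[(F^k)^\top(x^k-z)]\le\|e(x^k)\|_{L^2}\big(\|F^k\|_{L^2}+\|x^k-z\|_{L^2}\big).
\end{equation}
Taking $z=0$ and using Assumption \ref{a:basic}, we see that $x^k$ and $F^k$ are bounded in $L^2$.

Pass to a subsequence such that $\E\min(\|x^k\|^2,j)\to\ell_j$ for every positive integer $j$, and put $\ell=\sup_j\ell_j<\infty$. Choose $j_k\to\infty$ so slowly that $s^k=\min(\|x^k\|^2,j_k)$ satisfies $\E s^k\to\ell$. Then $\lim_k\E(s^k-j)_+=\ell-\ell_j$, so $\{s^k\}$ is uniformly integrable. Also $P(s^k\ne\|x^k\|^2)\to0$.

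Apply Theorem \ref{t:mart} to $X^k=(x^k,F^k,s^k)$ and the function $r$ which, for $X=(x,f,s)$, gives
\[
r[X]=\sum_{t=0}^T\Big(\|x_t-\E_tx_t\|+\|x_t-\Pi_{C_t}(x_t-\E_tf_t)\|\Big)+\|f-F(\Pi_Cx,\xi)\|+\big|s-\|x\|^2\big|.
\]
We have $r[X^k]\to0$ in probability, and the first component of every element of $\Z(r)$ lies in $\Sol$. We obtain $y^k\in\Sol$ such that $\|y^k-x^k\|_{L^1}\to0$ and $\{\|y^k\|^2\}$ is uniformly integrable.

Choose $\eta_k\to0$ such that the events $A_k=\{\|x^k-y^k\|>\eta_k\}$ satisfy $P(A_k)\to0$. Then $\|\one_{A_k}y^k\|_{L^2}\to0$. In \eqref{gap} with $z=y^k$, the complement of $A_k$ contributes $O(\eta_k)$ to the left side. Hence $\E[\one_{A_k}(F^k)^\top x^k]\le o(1)$, and
\[
\kappa\|\one_{A_k}x^k\|_{L^2}^2\le\E[\one_{A_k}b^2]+o(1)\to0.
\]
Thus $\|x^k-y^k\|_{L^2}\to0$.
\end{proof}

\section{A discretization scheme}

\subsection{Description of the scheme}

A \emph{tree} is a sequence $\G=(\G_0,\dots,\G_T)$ of finite sigma algebras with $\G_{t-1}\subset\G_t\subset\F_t$. A \emph{tree policy} is a policy for which each $x_t$ is $\G_t$-measurable. The discrete problem is to find a tree policy with
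\begin{equation}\label{disc}
e_t^\G(x):=x_t-\Pi_{C_t}\big(x_t-\E[F_t(x,\xi)\mid\G_t]\big)=0,\qquad t=0,\dots,T.
\end{equation}
For \eqref{slcp} with $T=1$, this is the scheme of \cite{CSX19}. Problem \eqref{disc} says that $\E[F(x,\xi)^\top(z-x)]\ge0$ for all tree policies $z$. Under Assumption \ref{a:basic} this is a continuous coercive variational inequality in finite dimension, so it has a solution \cite[Section 2.2]{FP03}.

\begin{lema}\label{l:bound}
Let Assumption \ref{a:basic} hold. There is $c$, depending only on $\kappa$, $L$ and $T$, such that every solution of \eqref{disc} satisfies $\|x\|^2\le c\sum_{t=0}^T\E[b^2\mid\G_t]$ a.s. The same holds for \eqref{svi}, with $\F_t$ in place of $\G_t$.
\end{lema}

\begin{proof}
The two proofs are identical. Put $v_t=\E[\|x\|^2\mid\G_t]$, $\beta_t=\E[b^2\mid\G_t]$ and $v_{-1}=0$. Since $0\in C_s$, we have $x_s^\top\E[F_s\mid\G_s]\le0$. Also $\sum_{s<t}\|x_s\|^2\le v_{t-1}$. Therefore
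\[
\kappa v_t-\beta_t\le\E[x^\top F\mid\G_t]\le\sum_{s<t}x_s^\top\E[F_s\mid\G_t]\le\sqrt{v_{t-1}}\,\big(L\sqrt{v_t}+\sqrt{\beta_t}\big).
\]
Young's inequality gives $v_t\le c(v_{t-1}+\beta_t)$. The claim follows by induction, since $v_T=\|x\|^2$.
\end{proof}

\subsection{Qualitative convergence analysis}

We call a sequence of trees $\{\G^K\}$ \emph{consistent} if the following two conditions hold.
\begin{itemize}
\item[(C1)] $\E[f\mid\G_T^K]\to f$ in $L^2$ for every $f\in L^2$.
\item[(C2)] $\delta_K:=\max_t\sup_f\|\E_tf-\E[f\mid\G_t^K]\|_{L^2}\to0$, where the supremum is over all $\G_T^K$-measurable $f$ with $|f|\le1$.
\end{itemize}
The second condition says that the current cell predicts the future cells almost as well as the full history does.

\begin{thm}\label{t:conv}
For a sequence of trees $\{\G^K\}$, the following statements are equivalent.
\begin{itemize}
\item[(i)] The sequence is consistent.
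\item[(ii)] For every problem satisfying Assumption \ref{a:basic} and every choice of solutions $x^K$ of \eqref{disc} on $\G^K$, we have $\dist_{L^2}(x^K,\Sol)\to0$.
\end{itemize}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). The operator $Q_t^K=\E_t-\E[\,\cdot\mid\G_t^K]$ is an orthogonal projection in $L^2$. Since $\Pi_{C_t}$ is nonexpansive, $\|e_t(x^K)\|\le\|Q_t^KF_t(x^K,\xi)\|$. By Theorem \ref{t:eb}, it suffices to prove that $Q_t^KF(x^K,\xi)\to0$ in $L^2$.

Fix $\epsilon>0$. By Lemma \ref{l:bound}, $\{\|x^K\|^2\}$ is uniformly integrable. Hence there is $\varrho$ such that $\|\one_{\{\|x^K\|>\varrho\}}F(x^K,\xi)\|_{L^2}\le\epsilon$ for all $K$. The restriction of $F(\cdot,\xi)$ to $C\cap\varrho\mathbb{B}$ is a square integrable random element of a separable Banach space of continuous functions. So it is within $\epsilon$, in the corresponding $L^2$-norm, of a finite sum $\sum_i\one_{A_i}(\xi)g_i(\cdot)$ with continuous $g_i$. Put
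\[
f^K=\one_{\{\|x^K\|\le\varrho\}}\sum_iP(A_i\mid\G_T^K)\,g_i(x^K).
\]
By (C1), $\limsup_K\|F(x^K,\xi)-f^K\|_{L^2}\le2\epsilon$. The $f^K$ are $\G_T^K$-measurable and uniformly bounded, so $Q_t^Kf^K\to0$ by (C2). Thus $\limsup_K\|Q_t^KF(x^K,\xi)\|_{L^2}\le2\epsilon$.

(ii)$\Rightarrow$(i). In the two test problems below, the stages not mentioned have $C_s=\{0\}$ and $F_s=0$. First take $C_T=\R$ and $F_T=x_T-f(\xi)$. The true and discrete solutions are $x_T=f$ and $x_T=\E[f\mid\G_T^K]$, which gives (C1).

Next fix $t<T$, and take $C_t=C_T=[-1,1]$, $F_t=x_t-x_T$ and $F_T=0$. The true solutions are the policies $y$ with $y_t=\E_ty_T$. Every $f$ as in (C2) gives a discrete solution $x_T=f$, $x_t=\E[f\mid\G_t^K]$. For all $y\in\Sol$,
\[
\|Q_t^Kf\|_{L^2}\le\|x_T-y_T\|_{L^2}+\|x_t-y_t\|_{L^2}.
\]
Choosing $f$ nearly maximizing for each $K$ proves (C2), as $Q_T^Kf=0$.
\end{proof}

We next construct consistent trees. For an integer $k\ge1$, the \emph{grid of level} $k$ on $\R^{l}$ consists of the half-open dyadic cubes of side $2^{-k}$ in $[-k,k)^{l}$ and the complement of their union. Given levels $k_1,\dots,k_T$, let $\G_t$ be generated by the cells of level $k_s$ of $\xi_s$ for $s\le t$.

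\begin{prop}\label{p:trees}
The following assertions hold for trees built from grids.
\begin{itemize}
\item[(i)] Suppose that $P$ is absolutely continuous with respect to a product $\nu=\nu_1\otimes\dots\otimes\nu_T$ of probability measures. Then every sequence with $\min_tk_t\to\infty$ is consistent. This covers $T=1$, independent stages and all distributions with a Lebesgue density.
\item[(ii)] For every $P$ there is a consistent sequence. In particular, $\Sol\ne\emptyset$ under Assumption \ref{a:basic}.
\end{itemize}
\end{prop}

\begin{proof}
By martingale convergence, (C1) holds whenever $\min_tk_t\to\infty$.

Part (i). Let $\pi=dP/d\nu$ and $\pi_K=\E_\nu[\pi\mid\G_T^K]$, so that $\pi_K\to\pi$ in $L^1(\nu)$. For $f$ as in (C2), put $g=\E_\nu[f\pi_K\mid\F_t]/\E_\nu[\pi_K\mid\F_t]$, with $0/0=0$. Then $|g|\le1$, and $g$ is $\G_t^K$-measurable because $\nu$ is a product. The function $s=\E_tf-g$ is $\F_t$-measurable, so $\int s(f-g)\pi_K\,d\nu=0$. Hence
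\[
\|\E_tf-g\|_{L^2}^2=\int s(f-g)(\pi-\pi_K)\,d\nu\le4\|\pi-\pi_K\|_{L^1(\nu)}.
\]
Since $\E[f\mid\G_t^K]$ is the best $\G_t^K$-measurable approximation of $\E_tf$, (C2) follows.

Part (ii). Put $k_T=K$ and choose the other levels backwards. Given $k_{t+1},\dots,k_T$, let $A$ range over the finitely many product cells of $(\xi_{t+1},\dots,\xi_T)$, and put $\pi_A=\E_t\one_A$. Every $f$ as in (C2) equals $\sum_Af_A\one_A$ with $\G_t^K$-measurable $f_A$ and $|f_A|\le1$. Therefore
\[
\|\E_tf-\E[f\mid\G_t^K]\|_{L^2}\le\sum_A\|\pi_A-\E[\pi_A\mid\G_t^K]\|_{L^2}.
\]
By martingale convergence, there is $k_t\ge k_{t+1}$ such that the right side is at most $1/K$ whenever the first $t$ levels are at least $k_t$. Thus $\delta_K\le1/K$. The last assertion follows from Theorem \ref{t:conv}.
\end{proof}

The hypothesis in Part (i) is the absolute continuity of information of Milgrom and Weber \cite{MW85}. The backward choice in Part (ii) resembles the finite approximation of beliefs in \cite{JLS}. The next example shows that small cells alone are not enough.

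\begin{ex}\label{ex:grid}
Let $T=2$, let $\xi_1$ be uniform on $[0,1)$ and let $\xi_2=2\xi_1$. Take $C_t=[-1,1]$ and
\[
F_0=x_0-x_2^2,\qquad F_1=x_2,\qquad F_2=-2x_1-x_2.
\]
Since $\xi_1$ determines $\xi_2$, the last two conditions of \eqref{svi} hold scenario by scenario. If $x_2>0$, then $x_1=-1$, so $F_2>0$ and $x_2=-1$, which is absurd. The case $x_2<0$ is symmetric. It follows that $x=0$ is the only solution.

Now use the same level $k\ge2$ for both variables. Each cell of $\xi_1$ splits into two equally likely cells of $\xi_2$. Put $x_2=1$ on one and $x_2=-1$ on the other, and put $x_1=0$ and $x_0=1$. This solves \eqref{disc} for every $k$, and its first stage error is $1$.
\end{ex}

\section{Quantitative convergence analysis of the multi-stage SLCP}

In this section $n_t\ge1$ and $F_t=N_tx_{t-1}+M_tx_t+B_{t+1}x_{t+1}+q_t$, so that $F=\mathbf Mx+q$. We regard the deterministic vector $q_0\in L\mathbb{B}$ as a parameter, and write $\Sol_0(q_0)=\{x_0:x\in\Sol\}$. Constants do not depend on $q_0$, on the scenario or on the tree.

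\begin{assu}\label{a:noise}
For $t\ge1$ we have $\xi_t=(\zeta_t,B_t,q_t)$, and the following conditions hold.
\begin{itemize}
\item[(a)] The matrices $M_t$ and $\bar N_t$ are components of $\zeta_t$, and $N_t=\bar N_t+\mathcal L_t(B_t)$ for a fixed linear mapping $\mathcal L_t$. The norms of $M_t,\bar N_t,B_t,q_t$ are at most $L$.
\item[(b)] The conditional distribution of $\zeta_t$ given $\xi_{[t-1]}$ depends only on $\zeta_{[t-1]}$.
\item[(c)] Given $(\xi_{[t-1]},\zeta_t)$, the pair $(B_t,q_t)$ has a Lebesgue density $\rho_t(B,q\mid\zeta_{[t]})$. It is jointly Borel and $C^\infty$ in $(B,q)$ on the whole space. The density and each of its partial derivatives in $(B,q)$ are bounded uniformly in $\zeta_{[t]}$.
\item[(d)] Either $C=[0,R]^n$ with $R>0$, or $C=\R^n_+$ and $\mathbf M$ is uniformly strictly copositive.
\end{itemize}
\end{assu}

To obtain (a)--(c), one may start from any bounded data process $\zeta$, with any dependence between stages, and add to $B_t$ and $q_t$ independent noise with a smooth compactly supported density. The noise may be arbitrarily small. The mapping $\mathcal L_t$ allows relations such as $N_t=B_t^\top$. Noise does not restore uniqueness: the three equilibria of Example \ref{ex:osc} persist under small changes of the constant term.

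We first reduce the second case of (d) to the first.

\begin{lema}\label{l:box}
Let Assumption \ref{a:noise} hold with $C=\R^n_+$. There is $R>0$ such that the problems on $\R^n_+$ and on $[0,R]^n$ have the same policies with $\|e(x)\|_{L^\infty}\le1$, and the two residuals of each such policy coincide. The same holds for tree policies and $e^\G$.
\end{lema}

\begin{proof}
Let $x$ have residual $e$ with $\|e\|_{L^\infty}\le1$ for either constraint set. Then $x-e$ is an exact solution on that set when $q$ is replaced by $q+(\mathbf M-I)e$. This problem satisfies Assumption \ref{a:basic} with constant parameters that do not depend on $R$ or $x$. By Lemma \ref{l:bound}, $\|x-e\|\le R_0$ a.s.\ for a constant $R_0$. Take $R=R_0+1$. Then $x$ has values in $[0,R]^n$, and the projected point $x-e$ meets no upper bound. So the two projections agree.
\end{proof}

In the rest of the proofs we take $C=[0,R]^n$.

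\subsection{Stability of a single stage}

We use the following case of the quantitative Sard theorem of Yomdin \cite{Yo83}, see also \cite[Chapter 9]{YC04}. Let $\Phi$ be a $C^k$ mapping from a ball in $\R^m$ to $\R^d$, with $m\ge d$ and $k\ge2$, and let $0<\sigma\le1$. Consider the points at which the $d$-th singular value of $D\Phi$ is at most $\sigma$. Their image can be covered by
\begin{equation}\label{yomdin}
c\,\sigma^{1-d-m/k}
\end{equation}
balls of radius $\sigma$. Here $c$ depends only on $m,d,k$, the radius of the domain and a bound for the derivatives of $\Phi$ up to order $k$.

\begin{prop}\label{p:sard}
Let $H(x)\subset\R^d$, $x\in\R^d$, be nonempty compact convex sets whose support function $h(x,p)=\max_{w\in H(x)}p^\top w$ is $C^\infty$ on $\R^d\times(\R^d\setminus\{0\})$. Let $Q=[0,R]^d$ and
\[
Y(u)=\{x\in Q:0\in H(x)+u+\N_Q(x)\}.
\]
Then $Y(u)$ is nonempty and compact, and there is a Borel function $\lambda:\R^d\to[1,\infty]$ with the following properties.
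\begin{itemize}
\item[(i)] If $\lambda(u)<\infty$, then $\dist(x',Y(u))\le\lambda(u)\|u'-u\|$ for all $u'$ and all $x'\in Y(u')$.
\item[(ii)] For $0<\theta<1$ and $\varrho>0$, $\int_{\varrho\mathbb{B}}\lambda(u)^\theta du\le c$. The constant depends only on $\theta,\varrho,d,R$ and bounds for $h$ and finitely many of its derivatives on $[-1,R+1]^d\times\{\frac12\le\|p\|\le\frac32\}$.
\end{itemize}
\end{prop}

\begin{proof}
The mapping $H$ is continuous. Kakutani's theorem, applied to $(x,w)\mapsto\{\Pi_Q(x-w-u)\}\times H(x)$, shows that the compact set $Y(u)$ is nonempty. We use the normal map \cite{Ro92}
\[
\hat H(z)=H(\Pi_Qz)+z-\Pi_Qz,\qquad\mbox{for which}\qquad Y(u)=\{\Pi_Qz:-u\in\hat H(z)\}.
\]

\noindent
Step 1. \emph{Nearly critical values.} Partition $\R^d$ into the $5^d$ products $S$ of the sets $(-\infty,0)$, $\{0\}$, $(0,R)$, $\{R\}$ and $(R,\infty)$. Each $S$ is open in its affine hull. Let $P_S$ be the projection onto this hull. Let $A_S$ be the affine mapping that equals $\Pi_Q$ on $S$ and satisfies $A_S=A_S\circ P_S$. For $p\ne0$ put
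\[
\phi_S(z,p)=h(A_Sz,p)+p^\top(P_Sz-A_Sz),\qquad\Phi_S=\nabla_p\phi_S.
\]
For $z\in S$, $\phi_S(z,\cdot)$ is the support function of $\hat H(z)$. Define
\[
V(\sigma)=\bigcup_S\big\{\Phi_S(z,p):z\in S,\ \|p\|=1,\ \|\nabla_z\phi_S(z,p)\|\le\sigma\big\}.
\]
Homogeneity in $p$ gives $p^\top\Phi_S=\phi_S$. Differentiating this identity yields
\[
p^\top D_z\Phi_S=(\nabla_z\phi_S)^\top,\qquad p^\top D_p\Phi_S=0.
\]
So the $d$-th singular value of $D\Phi_S$ is at most $\sigma$ at the points used in $V(\sigma)$. The values in $(\varrho+2)\mathbb{B}$ come from a bounded set of $z$, since $H$ is bounded on $Q$. Cover the corresponding pairs $(z,p)$ by a bounded number of balls of radius $\frac12$ centered in $S\times\{\|p\|=1\}$, and apply \eqref{yomdin} with $m=2d$. For every $k\ge2$ and $0<\sigma\le1$ we obtain
\begin{equation}\label{measure}
\operatorname{vol}\{u\in\varrho\mathbb{B}:\dist(-u,V(\sigma))\le\sigma\}\le c\,\sigma^{1-2d/k}.
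\end{equation}

\noindent
Step 2. \emph{An error bound away from these values.} Let $R_1=\max(1,R\sqrt d)$. Suppose that $\dist(-u,V(\sigma))>\sigma$, let $x'\in Y(u')$ and put $\delta=\|u'-u\|$. We claim that
\begin{equation}\label{calm}
\dist(x',Y(u))\le R_1\delta/\sigma.
\end{equation}
This is clear if $\delta>\sigma$, so let $\delta\le\sigma$. Choose $z'$ with $\Pi_Qz'=x'$ and $-u'\in\hat H(z')$. The function $\psi(z)=\dist(-u,\hat H(z))$ is continuous, and $\psi(z')\le\delta$. Let $\bar z$ minimize $\psi(z)+\sigma\|z-z'\|$ over $\R^d$. Then $\psi(\bar z)\le\delta$ and $\|\bar z-z'\|\le\delta/\sigma$. It remains to show that $\psi(\bar z)=0$.

Suppose not, and let $S$ contain $\bar z$. Let $\bar v$ be the point of $\hat H(\bar z)$ nearest to $-u$, and put $\bar p=(-u-\bar v)/\psi(\bar z)$. The point $\bar v$ maximizes $\bar p^\top v$ over $\hat H(\bar z)$, so $\bar v=\Phi_S(\bar z,\bar p)$. For $z\in S$ near $\bar z$,
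\[
\psi(z)=\max_{\|p\|=1}\big(-p^\top u-\phi_S(z,p)\big),
\]
and $\bar p$ is the only maximizer at $\bar z$. By Danskin's theorem, the restriction of $\psi$ to $S$ has gradient $-\nabla_z\phi_S(\bar z,\bar p)$ at $\bar z$. By the choice of $\bar z$, this gradient has norm at most $\sigma$. Hence $\bar v\in V(\sigma)$ and $\|u+\bar v\|\le\delta\le\sigma$. This contradiction proves \eqref{calm}.

Finally, put
\[
\lambda(u)=R_1\inf\{2^j:j=0,1,\dots,\ \dist(-u,V(2^{-j}))>2^{-j}\}.
\]
Part (i) is \eqref{calm}. By \eqref{measure}, the set $\{u\in\varrho\mathbb{B}:\lambda(u)>R_12^j\}$ has volume at most $c\,2^{-j(1-2d/k)}$. Choosing $k$ with $1-2d/k>\theta$ and summing over $j$ proves Part (ii).
\end{proof}

\subsection{The backward recursion}

Put $H_T(x)=\{0\}$, and define backwards
\begin{align}
Y_t(u)&=\{x\in C_t:0\in M_tx+H_t(x)+u+\N_{C_t}(x)\},\label{Y}\\
h_{t-1}(x,p)&=\E_{t-1}\Big[\max\{p^\top B_ty:y\in Y_t(N_tx+q_t)\}\Big].\label{h}
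\end{align}
Here $H_{t-1}(x)$ is the compact convex set with support function $h_{t-1}(x,\cdot)$. By Assumption \ref{a:noise}, $H_t$ and $Y_t$ depend on the history only through $\zeta_{[t]}$. We suppress this argument. The next lemma shows that \eqref{h} is smooth, however irregular $Y_t$ is.

\begin{lema}\label{l:rec}
Under Assumption \ref{a:noise} with $C=[0,R]^n$, the following assertions hold.
\begin{itemize}
\item[(i)] The recursion is well defined. Each $h_t$ is $C^\infty$ in $(x,p)$ for $p\ne0$. Its derivatives of every order are bounded on $\R^{n_t}\times\{\frac12\le\|p\|\le\frac32\}$ for $x$ in bounded sets, uniformly in $\zeta_{[t]}$.
\item[(ii)] $\Sol_0(q_0)=Y_0(q_0)$.
\end{itemize}
\end{lema}

\begin{proof}
Part (i). Suppose that $h_t$ is Borel in $\zeta_{[t]}$ and has the stated smoothness, as $h_T=0$ does. By Proposition \ref{p:sard}, $Y_t(u)$ is nonempty and compact. It is the set of zeros in $C_t$ of
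\[
x\mapsto\min_{w\in H_t(x)}\|x-\Pi_{C_t}(x-M_tx-w-u)\|,
\]
which is Borel in $(\zeta_{[t]},u)$ and continuous in $x$. So $Y_t$ is measurable in $(\zeta_{[t]},u)$ \cite[Chapter 14]{RW98}, and $h_{t-1}$ is well defined and Borel.

Fix $\zeta_{[t]}$, and write $s(v,u)=\max_{y\in Y_t(u)}v^\top y$ and $N(B)=\bar N_t+\mathcal L_t(B)$. Fix a unit vector $\bar p$. For $\|p-\bar p\|\le\frac12$, the matrix $W_p=I+\bar p(p-\bar p)^\top$ satisfies $W_p^\top\bar p=p$ and $\det W_p=p^\top\bar p\ge\frac12$. The substitution $B'=W_pB$, $u=N(B)x+q$ gives
\begin{align*}
&\int s(B^\top p,N(B)x+q)\,\rho_t(B,q\mid\zeta_{[t]})\,dB\,dq\\
&\qquad=(p^\top\bar p)^{-n_t}\int s(B'^\top\bar p,u)\,\rho_t\big(W_p^{-1}B',\,u-N(W_p^{-1}B')x\mid\zeta_{[t]}\big)\,dB'\,du.
\end{align*}
On the right, $s$ no longer depends on $(x,p)$. For $x$ in a bounded set, the integrand vanishes outside a fixed bounded set, on which $s$ is uniformly bounded. We may therefore differentiate under the integral any number of times, with bounds independent of $\bar p$ and $\zeta_{[t]}$. Integration over $\zeta_t$ proves the claim for $h_{t-1}$.

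Part (ii). For a policy $x$, write $u_0=q_0$ and $u_t=N_tx_{t-1}+q_t$. If $x\in\Sol$, backward induction with \eqref{Y} and \eqref{h} gives $x_t\in Y_t(u_t)$ and $\E_{t-1}[B_tx_t]\in H_{t-1}(x_{t-1})$ a.s. Hence $x_0\in Y_0(q_0)$.

For the converse, note that the conditional distribution of $\xi_{t+1}$ is atomless. By Aumann's theorem \cite{Au65}, the integrals of the measurable selections of a bounded measurable compact-valued mapping then form a compact convex set. Its support function is the integral of the support functions. So, for every history,
\begin{equation}\label{aumann}
H_t(x)=\Big\{\int B_{t+1}y(\xi_{t+1})\,P(d\xi_{t+1}\mid\xi_{[t]}):\ y\mbox{ Borel},\ y(\xi_{t+1})\in Y_{t+1}(N_{t+1}x+q_{t+1})\Big\}.
\end{equation}
Let $x_0\in Y_0(q_0)$, and suppose that an $\F_t$-measurable $x_t\in Y_t(u_t)$ has been constructed, where $t<T$. Choose an $\F_t$-measurable $w_t\in H_t(x_t)$ with $0\in M_tx_t+w_t+u_t+\N_{C_t}(x_t)$. Consider the pairs $(\xi_{[t]},\alpha)$ for which $U(\alpha,\cdot)$ is conditionally a.e.\ a selection in \eqref{aumann} at $x=x_t$ with integral $w_t$. They form a Borel set with almost surely nonempty sections. The selection theorem following Lemma \ref{l:univ} gives an $\F_{t+1}$-measurable $x_{t+1}\in Y_{t+1}(u_{t+1})$ with $\E_t[B_{t+1}x_{t+1}]=w_t$ a.s. The resulting policy is a solution.
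\end{proof}

\subsection{Rates of convergence}

We are now able to prove the main quantitative result.

\begin{thm}\label{t:rate}
Let Assumption \ref{a:noise} hold and let $0<\theta<1$. There is a Lebesgue integrable function $\gamma:L\mathbb{B}\to[0,\infty]$ such that, for every $q_0$ with $\gamma(q_0)<\infty$ and every policy $x$ with $\|e(x)\|_{L^\infty}\le1$,
\[
\dist(x_0,\Sol_0(q_0))\le\gamma(q_0)\,\|e(x)\|_{L^\infty}^{\theta}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{l:box}, we may take $C=[0,R]^n$. Write $e_t=e_t(x)$, and assume that $\delta=\|e(x)\|_{L^\infty}>0$. Put $\vartheta=\theta^{1/(T+1)}$. For fixed $\zeta_{[t]}$, let $\lambda_t$ be the function given by Proposition \ref{p:sard} for the sets $M_tx+H_t(x)$. By Lemma \ref{l:rec}(i), the integral of $\lambda_t^\vartheta$ over any fixed ball is bounded uniformly in $\zeta_{[t]}$. With $u_t$ as above, define
\[
w_t=\E_t[B_{t+1}x_{t+1}],\qquad d_t=\dist(x_t,Y_t(u_t)),\qquad\omega_{t+1}=\|\E_td_{t+1}\|_{L^\infty},
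\]
where $w_T=0$ and $\omega_{T+1}=0$.

By \eqref{h}, almost surely $p^\top w_t\le h_t(x_t,p)+L\omega_{t+1}$ for all unit vectors $p$. That is, $\dist(w_t,H_t(x_t))\le L\omega_{t+1}$. Let $\tilde x_t=x_t-e_t$. By Lemma \ref{l:rec}(i), $H_t$ is uniformly Lipschitz on $C_t$. So some $\tilde w_t\in H_t(\tilde x_t)$ satisfies $\|w_t-\tilde w_t\|\le c(\delta+\omega_{t+1})$. The definition of $e_t$ gives
\[
0\in M_tx_t+w_t+u_t-e_t+\N_{C_t}(\tilde x_t).
\]
Hence $\tilde x_t\in Y_t(u')$ for $u'=u_t+(M_t-I)e_t+w_t-\tilde w_t$. Proposition \ref{p:sard}(i) yields $d_t\le c\lambda_t(u_t)(\delta+\omega_{t+1})$. Since $d_t$ is also at most the diameter of $C_t$,
\begin{equation}\label{dt}
d_t\le c\,\lambda_t(u_t)^\vartheta(\delta+\omega_{t+1})^\vartheta\quad\mbox{a.s.}
\end{equation}

Let $t\ge1$, and condition on $(\xi_{[t-1]},\zeta_t)$. This fixes $x_{t-1}$ and the function $\lambda_t$. By Assumption \ref{a:noise}(c), $u_t$ then has a uniformly bounded density supported in a fixed ball. Integrating \eqref{dt} gives
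\[
\omega_t\le c(\delta+\omega_{t+1})^\vartheta.
\]
As $\delta\le1$, backward induction shows that $\omega_t\le c\,\delta^{\vartheta^{T-t+1}}$. Now \eqref{dt} for $t=0$ gives $d_0\le c\lambda_0(q_0)^\vartheta\delta^\theta$. By Lemma \ref{l:rec}(ii), the theorem holds with $\gamma=c\lambda_0^\vartheta$.
\end{proof}

To apply the theorem to \eqref{disc}, we need some continuity of the transition kernels.

\begin{assu}\label{a:lip}
Each kernel $P(d\xi_t\mid\xi_{[t-1]})$ is concentrated on a bounded Borel set $\Xi_t$, and is Lipschitz in total variation as a function of $\xi_{[t-1]}\in\Xi_1\times\dots\times\Xi_{t-1}$.
\end{assu}

This holds, for instance, for bounded data with independent stages. Partition each $\Xi_t$ into finitely many nonempty Borel cells of diameter at most $\Delta$, and let $\G_t$ be generated by the cells of $\xi_1,\dots,\xi_t$. For $\tau\ge0$ define
\[
\Sol_0^{\Delta,\tau}(q_0)=\{x_0:\ x\mbox{ is a tree policy with }\|e^\G(x)\|_{L^\infty}\le\tau\Delta\}.
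\]
This set is determined by a finite dimensional system. It contains the first stage decision of every exact solution of \eqref{disc}.

\begin{thm}\label{t:haus}
Let Assumptions \ref{a:noise} and \ref{a:lip} hold. There is $\tau_0$ with the following property. For every $\tau\ge\tau_0$ and $0<\theta<1$, there are $\Delta_0>0$ and a Lebesgue integrable function $\gamma$ on $L\mathbb{B}$ such that
\[
\Sol_0(q_0)\subset\Sol_0^{\Delta,\tau}(q_0)\subset\Sol_0(q_0)+\gamma(q_0)\Delta^\theta\,\mathbb{B}
\]
for all partitions with $\Delta\le\Delta_0$ and all $q_0$ with $\gamma(q_0)<\infty$.
\end{thm}

\begin{proof}
By Lemma \ref{l:box}, for small $\Delta_0$ we may take $C=[0,R]^n$. Let $x$ be a tree policy. On a product cell of $\xi_{[t]}$, the decisions $x_{t-1}$ and $x_t$ are constant, and $B_{t+1}x_{t+1}$ is a bounded function of $\xi_{t+1}$ alone. By Assumption \ref{a:lip}, $\E_t[F_t(x,\xi)]$ varies by at most $c\Delta$ on that cell. So does $e_t(x)$, and
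\begin{equation}\label{osc}
\|e(x)-e^\G(x)\|_{L^\infty}\le c\Delta.
\end{equation}
The second inclusion follows from \eqref{osc} and Theorem \ref{t:rate}.

For the first inclusion, let $x_0\in\Sol_0(q_0)=Y_0(q_0)$. We construct a tree policy, together with one representative history in each product cell, such that $x_t\in Y_t(u_t)$ at the representative. Suppose that this is done for a cell at stage $t<T$, and condition on its representative. Choose $w\in H_t(x_t)$ with $0\in M_tx_t+w+u_t+\N_{C_t}(x_t)$, and a selection $y$ in \eqref{aumann} with integral $w$.

Let $\pi_i$ be the conditional probability of the $i$-th cell of $\Xi_{t+1}$, and let $A_i$ be the range of $B_{t+1}y(\xi_{t+1})$ on that cell. Then $w\in\sum_i\pi_i\operatorname{conv}A_i$. By the Shapley--Folkman lemma \cite{St69}, $w=\sum_i\pi_ia_i$ with $a_i\in\operatorname{conv}A_i$, where $a_i\in A_i$ for all but at most $n_t$ indices. Since $q_{t+1}$ has a bounded conditional density, $\pi_i\le c\Delta$. Hence we can choose a point $\xi^i=(\zeta^i,B^i,q^i)$ in each cell such that
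\[
\Big\|w-\sum_i\pi_iB^iy(\xi^i)\Big\|\le c\Delta.
\]
On the $i$-th successor cell, put $x_{t+1}=y(\xi^i)$ and extend the representative history by $\xi^i$. Since $\|B_{t+1}-B^i\|\le\Delta$ there, we have $\|\E_t[B_{t+1}x_{t+1}]-w\|\le c\Delta$ at the stage $t$ representative.

Thus $\|e_t(x)\|\le c\Delta$ at every representative for $t<T$, and $e_T(x)=0$ at those of stage $T$. The bound on the variation within cells and \eqref{osc} give $\|e^\G(x)\|_{L^\infty}\le\tau_0\Delta$ for a constant $\tau_0$.
\end{proof}

\section{Multi-stage stochastic games}

Consider $m$ players. Let $x_t=(x_t^1,\dots,x_t^m)$ and $C_t=C_t^1\times\dots\times C_t^m$. Player $i$ chooses the components $x^i=(x_0^i,\dots,x_T^i)$ of a policy to minimize $\E[f_i(x,\xi)]$, taking the other components as given. A \emph{$\delta$-equilibrium} is a policy at which no player can lower its expected cost by more than $\delta$. For $\delta=0$ this is an open loop Nash equilibrium.

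\begin{prop}\label{p:game}
Suppose that the expected costs are finite for all policies. Suppose that $f_i$ is convex and differentiable in $x^i$, with a gradient that is Lipschitz in $x^i$ with a constant $\Lambda\ge1$, and that $F=(\nabla_{x^i}f_i)_i$ satisfies Assumption \ref{a:basic}. Then for every $\epsilon>0$ there is $\delta>0$ such that every $\delta$-equilibrium is within $L^2$-distance $\epsilon$ of a Nash equilibrium.
\end{prop}

\begin{proof}
By convexity, the Nash equilibria are the solutions of \eqref{svi}. Let $x$ be a $\delta$-equilibrium, and let $e^i$ be the components of $e(x)$ that belong to player $i$. As in \eqref{proj}, $\E[(\nabla_{x^i}f_i)^\top e^i]\ge\|e^i\|_{L^2}^2$. The feasible deviation $x^i-e^i/\Lambda$ therefore lowers the expected cost by at least $\|e^i\|_{L^2}^2/(2\Lambda)$. Hence $\|e(x)\|_{L^2}^2\le2m\Lambda\delta$, and Theorem \ref{t:eb} applies.
\end{proof}

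\subsection{An example}

Two firms produce quantities $x_t^i\ge0$ of substitute goods. The unit revenue from one period's output falls with current supplies and with the supplies of the next period. The net cost of firm $i$ is
\[
f_i=\sum_{t=0}^Tx_t^i\Big(q_t^i+\sum_{j=1}^2b_t^{ij}x_t^j\Big)+\sum_{t=1}^Tx_{t-1}^i\sum_{j=1}^2B_t^{ij}x_t^j.
\]
The coefficients with index $t$ are bounded and $\F_t$-measurable. Assume that $b_t^{ij}\ge0$ and $0\le B_t^{ij}\le\beta\le b_t^{ii}$ for a constant $\beta>0$. The Hessian of $f_i$ in $x^i$ is diagonally dominant, so $f_i$ is convex in $x^i$. The equilibrium conditions are \eqref{slcp} with
\[
M_t=b_t+\operatorname{diag}(b_t^{11},b_t^{22}),\qquad N_t=\operatorname{diag}(B_t^{11},B_t^{22}).
\]
The matrix $\mathbf M$ is nonnegative with diagonal entries at least $2\beta$, so it is uniformly strictly copositive. It is not positive semidefinite if $b_t^{12}+b_t^{21}>2(b_t^{11}+b_t^{22})$. For $b_t^{ii}=\frac12$ and $b_t^{12}=b_t^{21}=2$, $M_t$ is the matrix of Example \ref{ex:osc}.

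For every distribution of the coefficients, Theorem \ref{t:conv} shows that the equilibria on consistent trees approach the set of true equilibria in $L^2$. Suppose in addition that the $\xi_t=(M_t,B_t,q_t)$ are independent, and that $(B_t,q_t)$ is independent of $M_t$ and has a $C^\infty$ density. Then Assumptions \ref{a:noise} and \ref{a:lip} hold with $\bar N_t=0$. By Theorem \ref{t:haus}, for almost every $q_0$ and every $\theta<1$, the discrete game with tolerance of order $\Delta$ determines the set of initial equilibrium outputs to within $O(\Delta^\theta)$.

\end{document}
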